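# A DETERMINANT BOUND FOR THE NULL DISTRIBUTION OF THE MODIFIED BLUM-KIEFER-ROSENBLATT CORRELATION UNDER ARBITRARY DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sample modified Blum-Kiefer-Rosenblatt correlation (MBKR for short) belongs to a family of rank statistics $T_M$, indexed by a centered matrix $M$ computed from the predictors. We prove that, if the response is continuous and independent of these predictors, then $E\exp(T_M)\le 1/\det(I-M)$ whenever the eigenvalues of $M$ are less than one. The inequality holds for every sample size, with no condition on ties, moments, leverage or dependence among the predictors. It has the exact mean and the best possible tail exponent. It gives a closed-form screening rule that controls the number of retained predictors that are independent of the response, in any dimension and for any mixture of predictor types. Among all weightings of the Blum-Kiefer-Rosenblatt statistic with the same null mean, we show that the MBKR weighting alone maximizes the worst-case null tail exponent. A version of the inequality holds for distance covariance with a multivariate response, after randomized ranking against a maximum entropy distribution.

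**Key words and phrases:** Anderson-Darling statistic, Blum-Kiefer-Rosenblatt correlation, feature screening, Hanson-Wright inequality, independence test, maximum entropy.

## 1. Introduction

A screening procedure compares $p$ marginal utilities computed from $n$ observations. Whether a value stands out from noise is decided at tail probabilities of order $1/p$, and $p$ may be exponentially large in $n$. A limiting null distribution gives no guarantee at such levels. The difficulty grows when continuous predictors compete with discrete ones, whose rare categories may be observed only a few times.

Zhou and Zhu (2018) proposed the utility

$$MBKR(X_k,Y)=\iint \mathrm{corr}^2\{I(X_k\le x),I(Y\le y)\}\,dF_{X_k}(x)\,dF_Y(y).$$

It replaces the covariance in the measure of Blum, Kiefer and Rosenblatt (1961, BKR for short) by a correlation. This amounts to using the weight of Anderson and Darling (1952); see also De Wet (1980). Their work leaves two questions open. First, how large can the sample MBKR be by chance? Their null theory is asymptotic, and their screening cutoff involves unknown constants. Second, is there a precise sense in which correlation is the right normalization when predictors of different types are compared? Their evidence for this is a simulation.

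Two lines of work bear on the first question. One approximates the null distribution. Drton, Han and Shi (2020) proved moderate deviation theorems for the unweighted BKR statistic and its relatives. These are asymptotic, require bounded kernels, and restrict $\log p$ to a small power of $n$. The MBKR kernel is unbounded.

The other line proves inequalities for quadratic forms. For sub-Gaussian scalar variables, sharp constants are known (Hsu, Kakade and Zhang (2012); Skórski (2027)). Chen and Yang (2021) treated Hilbert-valued variables with a trace-class variance proxy, and Zou et al. (2026) treated double-indexed permutation statistics. These general inequalities do not identify the tail exponent of the MBKR, which is the quantity that fixes a screening cutoff.

We answer both questions. Our main result is that, for a continuous response and under independence, every statistic of MBKR type has a moment generating function no larger than that of

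$$\mu_1E_1+\cdots+\mu_nE_n .$$

Here the $E_l$ are independent standard exponential variables, and the $\mu_l$ are the eigenvalues of the matrix that encodes the predictors. The two variables have the same mean. The matrix is not required to have any group structure. It may describe a continuous predictor, a rare genotype, a space of interactions, or a sum over many dependent predictors.

We also show that no other weighting has this property. The proof rests on an identity: the logistic density is a Gaussian weight on the curve of step functions in $L^2(\mathbb R)$.

Section 2 gives the inequality, its sharpness, and the characterization of the weight. Section 3 treats screening and multivariate responses. Section 4 discusses limitations. The proofs are in the Supplementary Materials at the end.

## 2. A Determinant Bound

### 2.1. A matrix form of the estimator

For a nonconstant $\mathbf a\in\mathbb R^n$, let $s(\mathbf a)$ be $\mathbf a$ centered and scaled to unit length. Put $s(\mathbf a)=\mathbf 0$ if $\mathbf a$ is constant. Call an $n\times n$ matrix $M$ *centered* if it is symmetric and $M\mathbf 1=\mathbf 0$. Write $\|M\|$ for its operator norm.

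Suppose $Y_1,\dots,Y_n$ are distinct, with $n\ge2$, and let $\mathbf b_j\in\{0,1\}^n$ mark the $j$ smallest of them. For centered $M$, define

$$T_M=\sum_{j=1}^{n-1}s(\mathbf b_j)^{\rm T}Ms(\mathbf b_j)=\sum_{j=1}^{n-1}\frac{n}{j(n-j)}\,\mathbf b_j^{\rm T}M\mathbf b_j. \tag{2.1}$$

Let $\mathbf a_{ik}$ have entries $I(X_{lk}\le X_{ik})$, $l=1,\dots,n$. The estimator of Zhou and Zhu (2018) is the average of the $n^2$ squared sample correlations $\{s(\mathbf a_{ik})^{\rm T}s(\mathbf b_j)\}^2$. Hence

$$n\,\widehat{MBKR}(X_k,Y)=T_{K_k},\qquad K_k=n^{-1}\sum_{i=1}^n s(\mathbf a_{ik})s(\mathbf a_{ik})^{\rm T}. \tag{2.2}$$

Other matrices give other statistics. The projection onto centered class indicators gives the multi-sample Anderson-Darling statistic of Scholz and Stephens (1987). The projection onto a centered tensor-product basis gives a joint utility for several predictors. The matrix $\sum_kK_k$ gives the sum of all marginal utilities, which pools weak signals.

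We work under one condition.

(N) The rank vector of $(Y_1,\dots,Y_n)$ is uniformly distributed over the $n!$ permutations, and $M$ is fixed.

In a random sample, (N) holds conditionally on the predictors used to build $M$, provided that $Y$ is continuous and independent of the vector of those predictors. It also holds for a discrete $Y$ if ties are broken at random.

### 2.2. The inequality and its sharpness

**Theorem 1.** ***(Determinant Bound)*** *Assume* (N)*, and let $M$ be centered. Then $E(T_M)=\mathrm{tr}(M)$. If all eigenvalues of $M$ are less than one, then*

$$E\exp(T_M)\le\frac1{\det(I-M)}. \tag{2.3}$$

*Consequently, for every centered positive semidefinite $M$ and every $x>0$,*

$$\mathrm{pr}\left[T_M>\mathrm{tr}(M)+\{2x\,\mathrm{tr}(M^2)\}^{1/2}+x\|M\|\right]\le e^{-x}. \tag{2.4}$$

Negative eigenvalues are allowed in (2.3), so it also bounds the lower tail. For a projection $M$ of rank $r$, it compares $2T_M$ with $\chi^2_{2r}$. In this sense, examining the whole conditional distribution of $Y$ costs at most twice the degrees of freedom of a normal mean regression.

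**Corollary 1.** *Suppose $Y$ is continuous and independent of $X_k$. For every $n\ge2$, conditionally on $X_{1k},\dots,X_{nk}$,*

$$\mathrm{pr}\{n\,\widehat{MBKR}(X_k,Y)\ge x\}\le xe^{1-x},\qquad x\ge1. \tag{2.5}$$

*If $X_{1k},\dots,X_{nk}$ are distinct, then*

$$\mathrm{pr}\{n\,\widehat{MBKR}(X_k,Y)\ge x\}\le 6xe^{1-2x},\qquad x\ge1/2. \tag{2.6}$$

**Theorem 2.** ***(Sharpness)*** *Assume* (N)*, and let $x>0$.*

1. *Fix $\mu_1,\dots,\mu_r\in(0,1)$. The supremum of $E\exp(T_M)$, over all $n$ and all centered $M$ with these nonzero eigenvalues, is at least $(2/e)^{\sum_l\mu_l}\prod_l(1-\mu_l)^{-1}$.*

2. *Let $M_n\ne0$ be centered and positive semidefinite, with a unit leading eigenvector whose largest absolute entry tends to zero. Then*
$$\liminf_{n\to\infty}\mathrm{pr}(T_{M_n}\ge x\|M_n\|)\ge\mathrm{pr}(\chi_1^2\ge2x).$$

3. *If $(X_{1k},\dots,X_{nk})=(1,0,\dots,0)$, then $\liminf_{n\to\infty}\mathrm{pr}(T_{K_k}\ge x)\ge2e^{-1-x}$.*

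By part 1, no bound that depends only on a positive spectrum can improve (2.3) by more than the factor $(2/e)^{\mathrm{tr}(M)}$. By part 2, the coefficient of $x\|M\|$ in (2.4) cannot be lowered, even for designs with no influential observation. Parts 2 and 3 show that the exponents in (2.6) and (2.5) cannot be raised.

### 2.3. Correlation versus covariance

Call a measurable $w\ge0$ on $(0,1)$ a *weight* if $\int_0^1u(1-u)w(u)\,du=1$. Its rank statistic is

$$T_M^w=\sum_{j=1}^{n-1}w_{nj}\,\mathbf b_j^{\rm T}M\mathbf b_j,\qquad w_{nj}=\binom nj\int_0^1u^j(1-u)^{n-j}w(u)\,du.$$

Under (N), every weight gives $E(T_M^w)=\mathrm{tr}(M)$, so these statistics are on a common scale. The MBKR weight $w_0(u)=1/\{u(1-u)\}$ gives exactly (2.1). The BKR weight $w\equiv6$ gives $w_{nj}=6/(n+1)$.

For a distribution function $F$ on $(0,1)$, let $\mathrm{KL}(F)$ be its Kullback-Leibler divergence from the uniform law. Define

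$$D_w(F)=\int_0^1\{F(u)-u\}^2w(u)\,du,\qquad\gamma(w)=\inf_F\frac{\mathrm{KL}(F)}{D_w(F)},$$

where the infimum is over $F$ with $\mathrm{KL}(F)<\infty$ and $D_w(F)>0$.

**Theorem 3.** ***(Optimality of the MBKR Weight)*** *Assume* (N)*, and let $w$ be a weight.*

1. *Let $t>0$. If $E\exp(tT_M^w)$ is bounded over all $n$ and all $M=s(\mathbf a)s(\mathbf a)^{\rm T}$ with $\mathbf a\in\{0,1\}^n$, then $t\le\gamma(w)$.*

2. *Suppose $w$ is integrable, and put $\nu=\gamma(w)\int_0^1w(u)\,du/4$. For every centered positive semidefinite $M$ with $\|M\|<1$,*
$$E\exp\{\gamma(w)T_M^w\}\le\det(I-M)^{-\nu}.$$

3. *We have $\gamma(w)\le1$, with equality if and only if $w=w_0$ almost everywhere. The BKR weight has $\gamma(w)=\pi^2/12$.*

Thus, for $w_0$ and for all integrable weights, $\gamma(w)$ is the exact tail exponent that can be guaranteed over all designs. Binary predictors are already least favorable. In particular, **inequality (2.3) holds for the MBKR weight and for no other weight.**

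## 3. Screening and Multivariate Responses

### 3.1. A screening procedure

For a set $S$ of predictors, let $K_S$ be any centered positive semidefinite matrix computed from the observations on $\mathbf x_S$. For $S=\{k\}$ use (2.2). Define

$$P_S=\inf_{t\ge0,\ t\|K_S\|<1}\frac{\exp(-tT_{K_S})}{\det(I-tK_S)}.$$

**Corollary 2.** *Suppose $Y$ is continuous, and let $0<\alpha\le1$. The following hold for all $n\ge2$, all $p$, and every joint distribution of the predictors.*

1. *Fix levels $\alpha_S\ge0$ with $\sum_S\alpha_S\le\alpha$. Among the sets $S$ for which $\mathbf x_S$ is independent of $Y$, the expected number with $P_S\le\alpha_S$ is at most $\alpha$.*

2. *The set $\widehat{\mathcal A}=\{k:P_{\{k\}}\le\alpha/p\}$ contains every $k$ with $T_{K_k}\ge2\log(2p/\alpha)$. It also contains every untied predictor with $T_{K_k}\ge x_*$, where $x_*>1/2$ solves $6x_*e^{1-2x_*}=\alpha/p$.*

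The rule needs no resampling, and it adapts to the type of each predictor through the spectrum of $K_k$. Zhou and Zhu (2018) retain the predictors with $\widehat{MBKR}\ge cn^{-\kappa}$, where $c$ and $\kappa$ describe the unknown signal strength. By part 2, $\widehat{\mathcal A}$ contains their set whenever $cn^{1-\kappa}\ge2\log(2p/\alpha)$. Any sure screening guarantee for their set then passes to $\widehat{\mathcal A}$.

The cutoff is optimal to first order. As $L=\log(p/\alpha)\to\infty$,

$$x_*=L/2+(\log L)/2+O(1).$$

Suppose a cutoff $x$ gives the guarantee in part 1 for $p$ continuous predictors and all $n$. Theorem 2 then forces $\mathrm{pr}(\chi_1^2\ge4x)\le\alpha/p$, so $x\ge L/2-(\log L)/4-O(1)$.

Theorem 1 can also test whether a predictor is active given the others, in the model-X setting of Candès et al. (2018). Suppose the conditional distribution function $F_k(\cdot\mid\mathbf x_{-k})$ of $X_k$ is known and continuous. If $Y$ is independent of $X_k$ given $\mathbf x_{-k}$, then $F_k(X_k\mid\mathbf x_{-k})$ is uniform and independent of $(Y,\mathbf x_{-k})$. One may therefore rank this variable and build $M$ from $(Y,\mathbf x_{-k})$ in any way.

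### 3.2. Multivariate responses

Theorem 1 comes from the one-dimensional case of a more general inequality. Fix an integer $q\ge1$ and $0<\beta\le2$. For a density $f$ on $\mathbb R^q$ with a finite moment of order $\beta$, put

$$h(f)=-\int f\log f,\qquad V(f)=\tfrac12E|Z-Z'|^\beta,$$

where $Z$ and $Z'$ are independent with density $f$, and $|\cdot|$ is the Euclidean norm.

**Theorem 4.** ***(Determinant Bound in Any Dimension)*** *The functional $h-V$ has a maximizer $f_*$. For $q=\beta=1$, the standard logistic density is a maximizer. Let $Z_1,\dots,Z_n$ be independent with density $f_*$, let $M$ be centered, and put*

$$S_M=-\frac12\sum_{i,j}M_{ij}|Z_i-Z_j|^\beta.$$

*Then $E(S_M)=(q/\beta)\,\mathrm{tr}(M)$. If all eigenvalues of $M$ are less than one, then*

$$E\exp(S_M)\le\det(I-M)^{-q/\beta}. \tag{3.1}$$

*For every $t>1$, there are an $n$ and a centered rank-one projection $M$ with $E\exp(tS_M)=\infty$.*

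For $\beta=2$, the maximizer is normal and (3.1) is the classical equality. The theorem says that this formula survives as an inequality for $\beta<2$, the range in which distance covariance characterizes independence (Székely, Rizzo and Bakirov (2007)).

To apply it to responses in $\mathbb R^q$, use optimal assignment ranks, as in Deb and Sen (2023) and Shi, Drton and Han (2022). Draw $W_1,\dots,W_n$ from $f_*$, independently of each other and of the data. Choose $\tau$ uniformly among the permutations minimizing $\sum_i|Y_i-W_{\tau(i)}|^2$, and set $Z_i=W_{\tau(i)}$.

The $Y_i$ are exchangeable, so $\tau$ is uniform given the $W_i$. The $Z_i$ are therefore independent with density $f_*$, whatever the law of $Y$. Under the null hypothesis they are also independent of the predictors. If $-M$ is proportional to the doubly centered distance matrix of the predictors, then $S_M$ is a multiple of the squared sample distance covariance between the predictors and the $Z_i$. Inequality (3.1) calibrates this statistic for every $n$.

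## 4. Discussion

Under independence, the MBKR obeys a bound of Gaussian form for every design and sample size, and this property characterizes its weighting.

The results have three limitations. First, they concern null distributions. Theorem 3 does not say that the MBKR is more powerful than the BKR against a given alternative. Second, the tail bounds have the best exponents, but we have not determined the best polynomial factors in front of them, so the resulting tests are conservative. Third, the multivariate procedure is randomized, and we have no closed form for $f_*$ when $q>1$ and $\beta<2$.

We leave open whether $\mathrm{pr}(T_M\ge x)\le C\,\mathrm{pr}(\sum_l\mu_lE_l\ge x)$ holds for all centered positive semidefinite $M$ with an absolute constant $C$.

## Supplementary Materials

We use the Gibbs variational principle: $\log E_Pe^\phi\ge E_Q\phi-\mathrm{KL}(Q\|P)$ for $\phi$ bounded below, with equality when $\phi$ is bounded and $dQ\propto e^\phi dP$.

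### S1. Two lemmas

The first lemma uses a triangular factorization familiar from sequential least squares.

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent copies of a random element $\xi$ of a separable Hilbert space $\mathcal H$. Suppose that*

$$E\exp(\|\xi\|^2-a\|\xi-g\|^2)\le a^{-\nu}\quad\text{for all }g\in\mathcal H\text{ and }a>0. \tag{S.1}$$

*Then, for every symmetric $M$ with eigenvalues less than one,*

$$E\exp\Big(\sum_{i,j}M_{ij}\langle\xi_i,\xi_j\rangle\Big)\le\det(I-M)^{-\nu}.$$

*If $M$ is positive semidefinite,* (S.1) *is needed only for $0<a\le1$.*

*Proof.* Write $I-M=R^{\rm T}\mathrm{diag}(a_1,\dots,a_n)R$, where $R$ is lower triangular with unit diagonal and all $a_i>0$. Then $\prod_ia_i=\det(I-M)$. With $g_i=-\sum_{j<i}R_{ij}\xi_j$,

$$\sum_{i,j}M_{ij}\langle\xi_i,\xi_j\rangle=\sum_i\big(\|\xi_i\|^2-a_i\|\xi_i-g_i\|^2\big).$$

Since $g_i$ depends only on $\xi_1,\dots,\xi_{i-1}$, we can integrate out $\xi_n,\xi_{n-1},\dots,\xi_1$ in turn using (S.1). For the last assertion, note that $a_i\le\sum_la_lR_{li}^2=1-M_{ii}\le1$. ∎

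Under (N), we may generate the ranks from the first $n$ terms of an independent uniform sequence $U_1,U_2,\dots$. Put $\zeta_i(u)=I(U_i\le u)-u$ and

$$Q_M^w=\sum_{i,j}M_{ij}\int_0^1\zeta_i(u)\zeta_j(u)w(u)\,du.$$

This variable is integrable and has mean $\mathrm{tr}(M)$. The next lemma uses the classical device of conditioning on the ranks.

**Lemma 2.** *Let $w$ be a weight.*

(a) *For centered $M$, we have $T_M^w=E(Q_M^w\mid\text{ranks})$. Hence $E\exp(T_M^w)\le E\exp(Q_M^w)$.*

(b) *Fix a set $G$ of $m$ indices, with indicator vector $\mathbf 1_G$. Let $F_G$ be the empirical distribution function of $\{U_i:i\in G\}$, and let $M=s(\mathbf 1_G)s(\mathbf 1_G)^{\rm T}$. Then $\liminf_{n\to\infty}T_M^w\ge mD_w(F_G)$ almost surely.*

*Proof.* (a) Let $N(u)=\#\{i\le n:U_i\le u\}$, and put $\mathbf b_0=\mathbf 0$ and $\mathbf b_n=\mathbf 1$. Because $M\mathbf 1=\mathbf 0$,

$$\sum_{i,j}M_{ij}\zeta_i(u)\zeta_j(u)=\mathbf b_{N(u)}^{\rm T}M\mathbf b_{N(u)}.$$

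The variable $N(u)$ is binomial $(n,u)$. It is a function of the order statistics, so it is independent of the ranks. Fubini's theorem gives the identity, and Jensen's inequality gives the bound.

(b) Let $m_j=\mathbf 1_G^{\rm T}\mathbf b_j$. Then

$$T_M^w=\int_0^1\sum_{j=0}^n\binom nju^j(1-u)^{n-j}\,\frac{n(m_j-mj/n)^2}{m(n-m)}\,w(u)\,du.$$

Almost surely, the rank of $U_i$ divided by $n$ tends to $U_i$ for each $i\in G$. Fix $u\notin\{U_i:i\in G\}$. For large $n$, we then have $m_j=mF_G(u)$ whenever $j/n$ lies in a small fixed neighborhood of $u$. The binomial weights concentrate at $j/n=u$, and the fractions are bounded. So the inner sum tends to $m\{F_G(u)-u\}^2$. Apply Fatou's lemma. ∎

For $w_0$ and $G=\{i\}$, direct integration gives

$$D_{w_0}(F_G)=\int_0^{U_i}\frac{u\,du}{1-u}+\int_{U_i}^1\frac{(1-u)\,du}{u}=-1-\log\{U_i(1-U_i)\}=:A_i. \tag{S.2}$$

### S2. Proof of Theorem 4

*Step 1: existence.* Let $f_0(z)=C^{-1}\exp(-|z|^{\beta/2})$ be a probability density. Then

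$$h(f)=\log C+E|Z|^{\beta/2}-\mathrm{KL}(f\|f_0). \tag{S.3}$$

Both $h$ and $V$ are translation invariant. Some $z_0$ satisfies $E|Z-z_0|^\beta\le2V(f)$, so we may assume $E|Z|^\beta\le2V(f)$. Then $h-V\le\log C+(2V)^{1/2}-V$.

It follows that $\lambda=\sup(h-V)$ is finite, and that $E|Z|^\beta$ is bounded along a maximizing sequence. Pass to a weakly convergent subsequence. The moments $E|Z|^{\beta/2}$ converge by uniform integrability, while $V$ and $\mathrm{KL}(\cdot\|f_0)$ are lower semicontinuous. By (S.3), the limit has a density $f_*$ that attains $\lambda$.

Replacing $Z$ by $a^{1/\beta}Z$ adds $(q/\beta)\log a$ to $h$ and multiplies $V$ by $a$. Therefore

$$h(f)-aV(f)\le\lambda-(q/\beta)\log a\qquad\text{for all }f\text{ and }a>0. \tag{S.4}$$

For $f_*$, equality holds at $a=1$. Differentiating in $a$ there gives $V(f_*)=q/\beta$.

*Step 2: the case $q=\beta=1$.* If $f$ has distribution function $F$, then $V=\int F(1-F)$ and $\int f\log\{F(1-F)\}=-2$. Hence

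$$0\le\mathrm{KL}\{f\,\|\,F(1-F)/V\}=-h+2+\log V\le-h+1+V.$$

The logistic law has $f=F(1-F)$ and $V=1$, so it gives equality throughout.

This maximum entropy property is known (Hosking (2007)). For $q=\beta=1$, inequality (S.5) below is a form of the axially symmetric case of the inequality of Onofri (1982).

*Step 3: a Gaussian integral.* By Schoenberg (1938), there is a map $z\mapsto H_z$ into a separable Hilbert space $\mathcal H$ with $H_0=0$ and $\|H_z-H_{z'}\|^2=|z-z'|^\beta$. For $g\in\mathcal H$ and $a>0$, let

$$\Psi(a,g)=\int\exp(-a\|H_z-g\|^2)\,dz.$$

Since $\|H_z-g\|^2\ge|z|^\beta/2-\|g\|^2$, this integral is finite, and the normalized integrand $f_{a,g}$ has all moments. If $Z$ has density $f_{a,g}$, then

$$E\|H_Z-g\|^2\ge E\|H_Z-EH_Z\|^2=V(f_{a,g}).$$

So (S.4) yields

$$\log\Psi(a,g)=h(f_{a,g})-aE\|H_Z-g\|^2\le\lambda-(q/\beta)\log a. \tag{S.5}$$

*Step 4: the form of $f_*$.* Now let $Z$ have density $f_*$, and put $g_*=EH_Z$. By (S.5),

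$$0\le\mathrm{KL}(f_*\|f_{1,g_*})=-h(f_*)+V(f_*)+\log\Psi(1,g_*)\le0.$$

Thus $f_*(z)=\exp(-\lambda-\|H_z-g_*\|^2)$ almost everywhere. For $\xi=H_Z-g_*$, the factor $\exp(\|\xi\|^2)$ cancels against this density, and

$$E\exp(\|\xi\|^2-a\|\xi-g\|^2)=e^{-\lambda}\Psi(a,g_*+g)\le a^{-q/\beta}.$$

This is (S.1) with $\nu=q/\beta$.

*Step 5: conclusion.* Let $\xi_i=H_{Z_i}-g_*$. For centered $M$, we have $S_M=\sum_{i,j}M_{ij}\langle\xi_i,\xi_j\rangle$. Lemma 1 gives (3.1). The formula for the mean follows from $E\xi=0$ and $E\|\xi\|^2=V(f_*)=q/\beta$.

Finally, take $M=\mathbf c\mathbf c^{\rm T}$ with $\mathbf c=s\{(1,0,\dots,0)^{\rm T}\}$, so that $c_1^2=1-1/n$. Jensen's inequality, applied conditionally on $\xi_1$, gives $E\exp(tS_M)\ge E\exp(tc_1^2\|\xi_1\|^2)$. By the form of $f_*$, this is infinite once $t(1-1/n)\ge1$. ∎

### S3. Proofs of Theorem 1 and the corollaries

*Theorem 1.* The variables $Z_i=\log\{U_i/(1-U_i)\}$ are logistic, and $\int(\zeta_i-\zeta_j)^2w_0\,du=|Z_i-Z_j|$. Hence $Q_M^{w_0}=S_M$ for centered $M$. Lemma 2(a) and Theorem 4 with $q=\beta=1$ give the mean and (2.3).

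For $0\le v<1$, we have $-\log(1-v)-v\le v^2/\{2(1-v)\}$. So for positive semidefinite $M$ and $t\ge0$ with $t\|M\|<1$,

$$\log E\exp[t\{T_M-\mathrm{tr}(M)\}]\le\frac{t^2\,\mathrm{tr}(M^2)}{2(1-t\|M\|)}.$$

The standard sub-gamma tail bound gives (2.4); see Boucheron, Lugosi and Massart (2013, Section 2.4). ∎

*Corollary 1.* Since $\mathrm{tr}(K_k)\le1$, we have $\det(I-tK_k)\ge1-t$ for $0\le t<1$. Markov's inequality with $t=1-1/x$ gives (2.5).

The spectrum of $K_k$ without ties is classical (see Nair (1987)), and we derive it for completeness. Index the observations in increasing order of $X_k$. For $\mathbf f\perp\mathbf 1$ and $\mathbf g=K_k\mathbf f$, definition (2.2) gives

$$\phi_j:=j(n-j)(g_j-g_{j+1})=f_1+\cdots+f_j.$$

For a general vector $\mathbf g$, define $\phi_j$ by the same expression, with $\phi_0=\phi_n=0$, and put $(\mathcal L\mathbf g)_j=\phi_j-\phi_{j-1}$. Then $\mathcal LK_k\mathbf f=\mathbf f$ for all $\mathbf f\perp\mathbf 1$.

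The operator $\mathcal L$ sends the polynomial $j^l$ to $l(l+1)j^l$ plus terms of lower degree. Its eigenvalues are therefore $l(l+1)$, $0\le l\le n-1$. So the nonzero eigenvalues of $K_k$ are $1/\{l(l+1)\}$, $1\le l\le n-1$. The leading eigenvector is the centered rank vector.

Since $\prod_{l\ge2}[1-2/\{l(l+1)\}]=1/3$, we obtain $\det(I-tK_k)\ge(1-t/2)/3$ for $0\le t<2$. Taking $t=2-1/x$ gives (2.6). ∎

*Corollary 2.* Suppose $\mathbf x_S$ is independent of $Y$, and condition on its observations. Let $\bar G(x)=\mathrm{pr}(T_{K_S}\ge x)$. Theorem 1 and Markov's inequality give $P_S\ge\bar G(T_{K_S})$. Hence $\mathrm{pr}(P_S\le\alpha_S)\le\alpha_S$, and summing over $S$ proves part 1.

For part 2, use the two determinant bounds in the preceding proof, with $t=1/2$ and $t=2-1/x_*$ respectively. ∎

### S4. Proof of Theorem 2

The variable $\min(U_i,1-U_i)$ is uniform on $(0,1/2)$ and is at least $U_i(1-U_i)$. By (S.2), for $x>0$ and $0<\mu<1$,

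$$\mathrm{pr}(A_i>x)\ge2e^{-1-x},\qquad Ee^{\mu A_i}\ge\frac{(2/e)^\mu}{1-\mu}. \tag{S.6}$$

Write $\mathbf c_l=s(\mathbf 1_{\{l\}})$.

*Part 1.* Let $B=(\mathbf c_1,\dots,\mathbf c_r)$, $\Gamma=B^{\rm T}B$ and $\Lambda=\mathrm{diag}(\mu_1,\dots,\mu_r)$. For $n>r$, the centered matrix $M_n=B\Gamma^{-1/2}\Lambda\Gamma^{-1/2}B^{\rm T}$ has the required eigenvalues. Since $\Gamma\to I$, we have $M_n\succeq\{1-o(1)\}\sum_l\mu_l\mathbf c_l\mathbf c_l^{\rm T}$.

Lemma 2(b) now gives $\liminf T_{M_n}\ge\sum_l\mu_lA_l$ almost surely. The $A_l$ are independent, so Fatou's lemma and (S.6) prove the claim.

*Part 2.* Let $\mathbf c$ be the leading eigenvector, and let $\mathbf v$ be the centered rank vector of the responses, scaled to unit length. The spectral calculation in S3 gives $\sum_js(\mathbf b_j)s(\mathbf b_j)^{\rm T}\succeq(n/2)\mathbf v\mathbf v^{\rm T}$. Therefore

$$T_{M_n}\ge\|M_n\|\,n(\mathbf c^{\rm T}\mathbf v)^2/2.$$

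Because $\max_i|c_i|\to0$, the linear rank statistic $n^{1/2}\mathbf c^{\rm T}\mathbf v$ converges in distribution to $\mathcal N(0,1)$ (Hájek (1961)).

*Part 3.* Here $K_k=(1-1/n)\mathbf c_1\mathbf c_1^{\rm T}$, so $\liminf T_{K_k}\ge A_1$ almost surely. Apply Fatou's lemma and (S.6). ∎

### S5. Proof of Theorem 3

*Part 1.* Let $C$ be the assumed bound, and take $G=\{1,\dots,m\}$. Lemma 2(b) and Fatou's lemma give $E\exp\{tmD_w(F_G)\}\le C$.

Let $E_F$ denote expectation when $U_1,\dots,U_m$ are instead drawn independently from $F$. Jensen's inequality and the variational principle give

$$tmD_w(F)\le tm\,E_FD_w(F_G)\le m\,\mathrm{KL}(F)+\log C.$$

Divide by $m$ and let $m\to\infty$.

*Part 2.* We may assume $\gamma(w)>0$. Regard $\xi=\zeta_1$ as a bounded random element of $L^2\{\gamma(w)w(u)\,du\}$. If $U_1$ has distribution $F$, then

$$\|E_F\xi\|^2=\gamma(w)D_w(F)\le\mathrm{KL}(F),\qquad E_F\|\xi-E_F\xi\|^2=\gamma(w)\int F(1-F)w\,du\le\nu.$$

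For $0<a\le1$ and any $g$, it follows that

$$E_F(\|\xi\|^2-a\|\xi-g\|^2)-\mathrm{KL}(F)\le(1-a)\nu\le-\nu\log a.$$

The equality case of the variational principle gives (S.1) for $0<a\le1$. Lemmas 1 and 2(a) complete the proof.

*Part 3.* Theorem 1 and part 1 give $\gamma(w_0)\ge1$.

For the upper bound, let $\sigma(z)=1/(1+e^{-z})$, and define $F_\theta$ by $F_\theta\{\sigma(z)\}=\sigma(z-\theta)$. After the substitution $u=\sigma(y)$, identity (S.2) reads

$$\log\sigma'(z)=-1-\int\{I(z\le y)-\sigma(y)\}^2dy.$$

Use this to take the expectation of $\log\{\sigma'(z-\theta)/\sigma'(z)\}$ under the density $\sigma'(z-\theta)$. The variance terms cancel, leaving

$$\mathrm{KL}(F_\theta)=\int\{\sigma(y-\theta)-\sigma(y)\}^2dy.$$

Elementary algebra gives

$$\{\sigma(y-\theta)-\sigma(y)\}^2=4\sinh^2(\theta/2)\,\sigma'(y)\,\sigma'(\theta-y).$$

Put $\omega(y)=\sigma'(y)^2w\{\sigma(y)\}$. This is a probability density because $w$ is a weight. The last two displays yield

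$$\mathrm{KL}(F_\theta)=4\sinh^2(\theta/2)\,(\sigma'*\sigma')(\theta),\qquad D_w(F_\theta)=4\sinh^2(\theta/2)\,(\sigma'*\omega)(\theta).$$

Consequently,

$$\gamma(w)\,(\sigma'*\omega)(\theta)\le(\sigma'*\sigma')(\theta)\qquad\text{for all }\theta\ne0.$$

Both convolutions integrate to one, so $\gamma(w)\le1$. If $\gamma(w)=1$, they agree almost everywhere. The logistic characteristic function $\pi t/\sinh(\pi t)$ has no real zeros, so $\omega=\sigma'$. This means $w=w_0$ almost everywhere.

It remains to treat $w\equiv6$. The Lebedev-Milin inequality (see Osgood, Phillips and Sarnak (1988)) states that $g(u)=\sum_{l\ge1}g_l\cos(l\pi u)$ satisfies

$$\log\int_0^1e^{g}\,du\le\frac14\sum_{l\ge1}lg_l^2.$$

For continuously differentiable $g$, the right side is at most $\int_0^1(g')^2du/(2\pi^2)$. Choose $g$ with mean zero and $g'(u)=-\pi^2\{F(u)-u\}$. Integration by parts and the variational principle give

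$$\mathrm{KL}(F)\ge\int g\,dF-\log\int_0^1e^g\,du\ge\frac{\pi^2}{2}\int_0^1\{F(u)-u\}^2du.$$

The densities $1+\varepsilon\cos(\pi u)$ approach equality as $\varepsilon\to0$. Hence $\gamma(w)=\pi^2/12$. ∎

## References

Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *The Annals of Mathematical Statistics* **23**, 193–212.

Blum, J. R., Kiefer, J. and Rosenblatt, M. (1961). Distribution free tests of independence based on the sample distribution function. *The Annals of Mathematical Statistics* **32**, 485–498.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society: Series B* **80**, 551–577.

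Chen, X. and Yang, Y. (2021). Hanson-Wright inequality in Hilbert spaces with application to K-means clustering for non-Euclidean data. *Bernoulli* **27**, 586–614.

De Wet, T. (1980). Cramér-von Mises tests for independence. *Journal of Multivariate Analysis* **10**, 38–50.

Deb, N. and Sen, B. (2023). Multivariate rank-based distribution-free nonparametric testing using measure transportation. *Journal of the American Statistical Association* **118**, 192–207.

Drton, M., Han, F. and Shi, H. (2020). High-dimensional consistent independence testing with maxima of rank correlations. *The Annals of Statistics* **48**, 3206–3227.

Hájek, J. (1961). Some extensions of the Wald-Wolfowitz-Noether theorem. *The Annals of Mathematical Statistics* **32**, 506–523.

Hosking, J. R. M. (2007). Distributions with maximum entropy subject to constraints on their L-moments or expected order statistics. *Journal of Statistical Planning and Inference* **137**, 2870–2891.

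Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* **17**, no. 52.

Nair, V. N. (1987). Chi-squared-type tests for ordered alternatives in contingency tables. *Journal of the American Statistical Association* **82**, 283–291.

Onofri, E. (1982). On the positivity of the effective action in a theory of random surfaces. *Communications in Mathematical Physics* **86**, 321–326.

Osgood, B., Phillips, R. and Sarnak, P. (1988). Extremals of determinants of Laplacians. *Journal of Functional Analysis* **80**, 148–211.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Transactions of the American Mathematical Society* **44**, 522–536.

Scholz, F. W. and Stephens, M. A. (1987). K-sample Anderson-Darling tests. *Journal of the American Statistical Association* **82**, 918–924.

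Shi, H., Drton, M. and Han, F. (2022). Distribution-free consistent independence tests via center-outward ranks and signs. *Journal of the American Statistical Association* **117**, 395–410.

Skórski, M. (2027). A sharp Hanson-Wright inequality by diagonal tilting. arXiv:2612.51047.

Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *The Annals of Statistics* **35**, 2769–2794.

Zhou, Y. and Zhu, L. (2018). Model-free feature screening for ultrahigh dimensional data through a modified Blum-Kiefer-Rosenblatt correlation. *Statistica Sinica* **28**, 1351–1370.

Zou, M., Xu, J., Ding, P. and Han, F. (2026). Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018.
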